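\documentclass[onecolumn]{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{assumptions}{Assumptions}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1:}\quad}{\hfill$\square$\vspace{1ex}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\begin{frontmatter}
\title{A Dimension-Free Approach for Controlling Populations of Unknown Linear Discrete-time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how many plants must be sampled from an unknown population of linear systems to learn one feedback gain with near-optimal expected quadratic cost. We prove that the number does not depend on the state dimension. If some gain has a stability margin on the population, then $O(\varepsilon^{-2}\ln(1/\varepsilon))$ plants suffice to learn a gain that stabilizes all but an $\varepsilon^2$ fraction of the population and, on the rest, is within $\varepsilon$ of the best gain with that margin. The constant is polynomial in the number of inputs, the gain size, the inverse margin and the conditioning of the weights and noise. It is independent of the horizon and of how much the plants differ. For fixed values of these parameters, the gain is computed in polynomial time, although the problem is nonconvex. The reason is that the expected cost is strongly convex outside a subspace of bounded dimension. The rate is optimal up to the logarithm, while PAC-Bayes bounds with a data-independent prior need a number of plants linear in the state dimension.
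\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Linear quadratic control of a single plant is well understood. If the plant is known, a Riccati equation gives the optimal gain, and if it is unknown, it can first be identified. The situation is different when one gain has to serve a whole population of plants, such as the units leaving a production line or the models in a randomized simulator. The designer then sees finitely many plants and must account for the others. The averaged cost is nonconvex, and no Riccati equation describes its minimizer.

PAC-Bayes theory was brought to control by \citet{majumdar}, and developed further by \citet{boroujeni} and \citet{herceg}. \citet{luoa} applied it to populations of linear systems with unbounded quadratic cost. Their bounds contain the divergence $KL(P\|P_0)$ between a learned distribution over gains and a prior, so they depend on a good choice of controller space, and the authors ask how to make this choice automatically. \citet{luob} revise the bounds, with a constant that grows with the state dimension $d_x$, and propose an adaptive refinement of the controller space.

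Randomized robust control gives a priori sample sizes that grow with the number of controller parameters \citep{vidyasagar,calafiore,alamo}. For state feedback with $d_u$ inputs, this number is $d_ud_x$. In work on domain randomization, \citet{fujinami} and \citet{nguyenle} prove global convergence of policy gradient. They require the population to have a diameter smaller than an inverse power of the optimal cost, which in their setting is at least $d_x$, and both leave the relaxation of this condition open.

Two gaps therefore remain. The first is statistical: must the number of sampled plants grow with the state dimension? The second is computational: can a near-optimal common gain be found efficiently when the plants are far apart? We answer both questions for systems with few inputs and a stability margin.

\subsection{Contributions}
\begin{itemize}
\item The expected cost of any population is shown to be strongly convex in all gain directions that vanish on a certain subspace of states. The dimension of this subspace is bounded independently of $d_x$, the horizon and the population (Theorem~\ref{thm:curv}).
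\item A generalization bound free of $d_x$ is derived (Theorem~\ref{thm:gen}). The squared gradient of the training cost takes the place of the KL term. In particular, every stationary point that has the margin on the training plants generalizes.
\item A learning algorithm is proposed that builds a finite controller space from the sample, with a size independent of $d_x$. It is globally near-optimal without any bound on heterogeneity and without an initial stabilizing gain (Theorems~\ref{thm:opt} and~\ref{thm:learn}).
\item Lower bounds show that a KL term with a fixed prior cannot give these results, that the gradient term is needed, and that the rate is optimal up to a logarithm (Section~\ref{sec:examples}).
\end{itemize}

Two limitations should be stated at the outset. We count plants, and each sampled plant may be simulated or tested repeatedly, whereas in \citet{luoa} each plant yields one trajectory. Also, our constants are polynomials of high degree, so the results establish scaling laws and are not yet numerically useful.

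The proofs use several known devices. Enumerating a few nonconvex directions goes back at least to \citet{vavasis}. Gaussian posteriors were used for margin bounds by \citet{langford}. Confining stationary points to a set with small covering numbers is the method of \citet{milz} and \citet{melnikov} for open-loop problems. That strong convexity permits learning without uniform convergence was shown by \citet{shalev}. Our selection of a few representative plants combines Maurey's sampling argument with a core-set argument in the style of \citet{badoiu}. The new ingredient is the curvature inequality for feedback gains, together with a smooth extension of the cost that preserves it across the stability boundary.

\subsection{Notation}
For a matrix, $\|\cdot\|$ is the spectral norm and $|\cdot|$ is the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. The standard basis vectors are $e_j$. Stable means Schur stable, and all projectors are orthogonal. For a function of a gain $K$, one or two dots denote the first or second derivative in a direction $\Delta$.

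\section{Problem Formulation}
\label{sec:problem}

\subsection{System model and quadratic cost}
Each plant evolves as
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=0,
\end{equation}
with $x(t)\in\mathbb R^{d_x}$ and $u(t)\in\mathbb R^{d_u}$. The noise is i.i.d.\ with mean zero and covariance $\Sigma$. A \emph{plant} is a triple $\theta=(A,B,\Sigma)$, drawn from an unknown distribution $\mathcal D$ that we call the \emph{population}. Under the feedback $u(t)=Kx(t)$, the cost per step over a horizon $T\ge2$ is
\[
J(K;\theta):=\frac1T\,\E_w\Big[\sum_{t=0}^{T-1}\big(x(t)^\top Qx(t)+u(t)^\top Ru(t)\big)+x(T)^\top Qx(T)\Big].
\]
The expected cost is $C(K):=\E_\theta J(K;\theta)$. Let $J^\circ(\theta)$ be the cost of the finite-horizon LQG controller that knows $\theta$, and define the \emph{regret}
\[
\cR(K;\theta):=J(K;\theta)-J^\circ(\theta)\ge0 .
\]
Subtracting $J^\circ$ does not affect comparisons between gains. We also allow $T=\infty$. In that case $J$ is the limit of the above expression for stabilizing gains, and $J^\circ$ is its infimum over them.

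\subsection{Preliminaries on stability margins}
Let $\Phi(z)=\sum_{t\ge0}\Phi_tz^{-t-1}$ be a stable transfer matrix. We use the norms
\[
\|\Phi\|_\infty:=\sup_{|z|\ge1}\|\Phi(z)\|,\qquad
\|\Phi\|_2^2:=\sum_t|\Phi_t|^2,\qquad
\|\Phi\|_*^2:=\sum_t(t+1)^2|\Phi_t|^2 .
\]
By Parseval's identity, $\|\Phi\|_*$ is the $L^2$ norm of $d\Phi/dz$ on the unit circle. The Cauchy--Schwarz inequality and the product rule give
\begin{equation}\label{eq:algebra}
\|\Phi\|_\infty\le\tfrac32\|\Phi\|_*,\qquad \|\Phi\Psi\|_*\le3\|\Phi\|_*\|\Psi\|_* .
\end{equation}
For a given plant, write $G_K(z):=(zI-A-BK)^{-1}$ and $H_K:=G_KB$. Any two gains $K$ and $F$ satisfy the resolvent identities
\begin{equation}\label{eq:res}
G_K=G_F+H_K(K-F)G_F,\qquad H_K=H_F+H_F(K-F)H_K .
\end{equation}

\begin{definition}[Admissible gain]
Set $g(K;\theta):=\|G_K\|_\infty$ if $A+BK$ is stable, and $g(K;\theta):=\infty$ otherwise. A gain in the controller space $\cK$ is \emph{$\gamma$-admissible} for $\theta$ if $g(K;\theta)\le\gamma$.
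\end{definition}
The number $1/g$ is the complex stability radius of the closed loop, so admissibility means a stability margin of at least $1/\gamma$.

\subsection{Control objectives}
We pursue the two objectives of \citet{luoa}, now with guarantees that do not involve $d_x$.
\begin{itemize}
\item \textbf{Objective 1 (certification):} bound the performance of a learned gain on new plants by quantities computed from the sample (Section~\ref{sec:bounds}).
\item \textbf{Objective 2 (learning):} compute a gain that competes with every gain that is $\gamma$-admissible on the population (Section~\ref{sec:alg}).
\end{itemize}

\section{Two Dimension-Free Bounds for Populations of Unknown Systems}
\label{sec:bounds}

\subsection{Sampling model and required assumptions}
\textbf{Sampling model.} The training plants $\theta_1,\dots,\theta_n$ are drawn independently from $\mathcal D$, and the training cost is $\hat C(K):=\frac1n\sum_iJ(K;\theta_i)$. We first assume that the training plants are known. Corollary~\ref{cor:traj} treats the case in which only their trajectories are observed. In statistical statements, $n\ge3$, $\delta\in(0,1)$, and
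\[
\varepsilon_n:=\sqrt{\ln(n/\delta)/n}.
\]

\begin{assumptions}\label{ass}
There are known constants $r>0$ and $\mu\in(0,1]$ for which the following hold.
\begin{itemize}
\item Every plant has $\|B\|\le1$ and $\mu I\preceq\Sigma\preceq I$.
\item The weights satisfy $0\preceq Q\preceq I$ and $\mu I\preceq R\preceq I$.
\item The set $\cK$ is compact and convex, and $|K|\le r$ on $\cK$.
\end{itemize}
\end{assumptions}
The unit upper bounds amount to a choice of scale. Nothing is assumed about $A$ or about the distance between plants. The set $\cK$ may encode interval bounds, a sparsity pattern, or output feedback through a fixed output matrix.

Fix $\gamma\ge1$ and put $\rho:=1+r$. Throughout, $\Lambda$ denotes a quantity of the form
\[
(2+d_u+r+\gamma+1/\mu)^{a},
\]
where $a$ is an absolute constant that may change between occurrences. Thus \emph{$\Lambda$ never depends on $d_x$, $T$, $n$, $\delta$ or $\mathcal D$}.

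\subsection{Curvature bound for the expected cost}

\begin{theorem}[Convexity outside a subspace of bounded dimension]\label{thm:curv}
Under Assumptions~\ref{ass}, there is a subspace $E\subseteq\mathbb R^{d_x}$ with
$\dim E\le2^{10}d_u\rho^6\gamma^{10}\mu^{-4}$ such that
\[
\nabla^2C(K)[\Delta,\Delta]\ge\tfrac12\mu^2|\Delta|^2
\]
for every $K$ that is $\gamma$-admissible almost surely and every $\Delta$ that vanishes on $E$.
\end{theorem}

The theorem follows from an inequality for a single plant.

\begin{lemma}\label{lem:one}
Let $|K|\le r$ and $g=g(K;\theta)<\infty$. Then
\begin{equation}\label{eq:size}
\cR(K;\theta)\le d_u\rho^2g^2,\qquad |\nabla J|\le4\sqrt{d_u}\,\rho^2g^3,\qquad \|\nabla^2J\|\le16\rho^2g^4,
\end{equation}
and, for every direction $\Delta$,
\begin{equation}\label{eq:key}
\ddot J\ge\mu^2|\Delta|^2-8\rho^2g^3\,|\Delta|\,\|\Delta H_K\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
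Let $T<\infty$. Stack $\mathbf x=(x(1),\dots,x(T))$, $\mathbf u=(u(1),\dots,u(T))$ and $\mathbf w=(w(0),\dots,w(T-1))$. The input $u(T)$ is a dummy, so the input weight is $\mathbf R=\operatorname{diag}(R,\dots,R,0)$. Matrices not in bold act block by block. With $\mathbf S$ the one-step delay, define
\[
\mathbf G=\sum_{t<T}\mathbf S^t(A+BK)^t,\quad \mathbf H=\mathbf G\mathbf SB,\quad
\mathbf C=\begin{bmatrix}Q^{1/2}\\ \mathbf R^{1/2}K\end{bmatrix},\quad
\mathbf D=\mathbf C\mathbf H+\begin{bmatrix}0\\ \mathbf R^{1/2}\end{bmatrix},\quad
\mathbf Y=\mathbf C\mathbf G\Sigma^{1/2}.
\]
Then $TJ=|\mathbf Y|^2$. The matrix $\mathbf G$ has identity diagonal blocks and is a section of the Toeplitz operator with symbol $zG_K(z)$. Hence
\[
1\le\|\mathbf G\|\le g,\quad \|\mathbf Y\|\le\rho g,\quad\|\mathbf D\|\le2\rho g,\quad
|\Delta\mathbf G|\le\sqrt T\,g|\Delta|,\quad |\Delta\mathbf H|\le\sqrt T\,\|\Delta H_K\|_2 .
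\]

We first bound the regret. The LQG controller has $u(0)=0$. Write its remaining inputs as $\mathbf u=K\mathbf x+\mathbf v$. Its total cost along a trajectory is then $|\mathbf{CGw}+\mathbf{Dv}|^2$. This is at least $|\mathbf{CGw}|^2-|\boldsymbol\Pi\mathbf{CGw}|^2$, where $\boldsymbol\Pi$ projects onto the range of $\mathbf D$. Since $\mathbf D$ has $Td_u$ columns, taking expectations gives
\begin{equation}\label{eq:regret}
\cR(K;\theta)\le T^{-1}|\boldsymbol\Pi\mathbf Y|^2\le d_u\rho^2\|\mathbf G\|^2 .
\end{equation}

Next we differentiate. From $\dot{\mathbf G}=\mathbf H\Delta\mathbf G$ we get $\dot{\mathbf D}=\mathbf D\Delta\mathbf H$ and
\[
\dot{\mathbf Y}=\mathbf D\,\Delta\mathbf G\,\Sigma^{1/2},\qquad
\ddot{\mathbf Y}=2\,\mathbf D\,\Delta\mathbf H\,\Delta\mathbf G\,\Sigma^{1/2}.
\]
Therefore $T|\dot J|\le2\|\mathbf Y\|\,|\mathbf D|\,|\Delta\mathbf G|$, and $|\mathbf D|\le\sqrt{Td_u}\|\mathbf D\|$ gives the gradient bound.

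The second derivative is $T\ddot J=2|\dot{\mathbf Y}|^2+2\langle\mathbf Y,\ddot{\mathbf Y}\rangle$. Its second term satisfies
\[
2|\langle\mathbf Y,\ddot{\mathbf Y}\rangle|\le4\|\mathbf Y\|\|\mathbf D\|\,|\Delta\mathbf H|\,|\Delta\mathbf G|\le8T\rho^2g^3|\Delta|\,\|\Delta H_K\|_2 .
\]
Because $\mathbf H$ is strictly block lower triangular, the input part of $\dot{\mathbf Y}$ has $T-1$ diagonal blocks equal to $R^{1/2}\Delta\Sigma^{1/2}$. As $2(T-1)\ge T$,
\[
T\mu^2|\Delta|^2\le2|\dot{\mathbf Y}|^2\le8T\rho^2g^4|\Delta|^2 .
\]
This proves \eqref{eq:key}. The Hessian bound follows from $\|\Delta H_K\|_2\le g|\Delta|$.

Finally, the powers of a stable matrix decay geometrically, so $J$ and its first two derivatives converge locally uniformly on the stabilizing set as $T\to\infty$. By \eqref{eq:regret}, $J(K;\theta)-J(K';\theta)\le d_u\rho^2g^2$ for every $K'$ and every finite $T$. All claims therefore extend to $T=\infty$.
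\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curv}]
Fix one gain $F$ that is $\gamma$-admissible almost surely; if there is none, there is nothing to prove. Consider the averaged controllability Gramian
\[
\Xi:=\E_\theta\sum_{t\ge0}(A+BF)^tBB^\top\big((A+BF)^t\big)^\top .
\]
Its trace is $\E_\theta\|H_F\|_2^2\le d_u\gamma^2$. By \eqref{eq:res}, $\|\Delta H_K\|_2\le2\rho\gamma\|\Delta H_F\|_2$. Averaging \eqref{eq:key} and using Jensen's inequality gives
\[
\ddot C\ge\mu^2|\Delta|^2-16\rho^3\gamma^4|\Delta|\sqrt{\tr(\Delta\Xi\Delta^\top)} .
\]
Let $E$ be spanned by the eigenvectors of $\Xi$ with eigenvalues above $\mu^4/(2^{10}\rho^6\gamma^8)$. The trace bound controls $\dim E$. If $\Delta$ vanishes on $E$, the subtracted term is at most $\frac12\mu^2|\Delta|^2$.
\end{proof}

Negative curvature requires a change of gain to act on states that the input itself has excited. A few inputs can strongly excite only a few directions. Different plants may excite entirely different directions, but a bound on the trace survives averaging. This is why heterogeneity does not enter.

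\subsection{Generalization bound for an infinite controller space}
To state the bound, define
\[
p:=(1+r^2)\gamma^2,\qquad \beta:=\sqrt{d_u}\,\gamma^2,\qquad \gamma':=2p^{3/2}\big(1+8\beta(r+\sqrt p)\big)\le\Lambda .
\]
Let $\cG(K):=\{\theta:g(K;\theta)\le\gamma'\}$ be the set of plants that $K$ stabilizes with margin $1/\gamma'$. Let $\nu(K)$ be the least $\nu\ge0$ such that
\[
\langle\nabla\hat C(K),K-K'\rangle\le\nu|K-K'|\qquad\text{for all }K'\in\cK .
\]
Then $\nu(K)\le|\nabla\hat C(K)|$, and $\nu(K)=0$ exactly at the stationary points of $\hat C$ on $\cK$.

\begin{theorem}[Dimension-free generalization bound]\label{thm:gen}
Under Assumptions~\ref{ass}, the following holds with probability at least $1-\delta$. Every $K\in\cK$ that is $\gamma$-admissible for $\theta_1,\dots,\theta_n$ satisfies
\begin{align}
\Prob_\theta\big(\theta\notin\cG(K)\big)&\le\Lambda\varepsilon_n^2,\label{eq:gen1}\\
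\Big|\E_\theta\big[\cR(K;\theta)\mathbf 1_{\cG(K)}\big]-\frac1n\sum_{i=1}^n\cR(K;\theta_i)\Big|&\le\Lambda\big(\varepsilon_n+\nu(K)^2\big).\label{eq:gen2}
\end{align}
\end{theorem}

A learned gain may destabilize unseen plants, so Theorem~\ref{thm:curv} cannot be applied directly. The proof has four steps. We attach a Gramian to each plant, extend the regret to all gains, and then treat stability and cost separately.

\textbf{Step 1: a Gramian for each plant.}
Call $\theta$ \emph{regular} if $(A,B)$ is stabilizable and the stabilizing Riccati solution $X$ for the weights $(I,I)$ has $\|X\|\le p$. For a regular plant, let $F$ be the corresponding LQR gain, let $M=A+BF$, and define
\begin{gather*}
W_\theta:=\sum_{t\ge0}(t+1)^2M^tBB^\top(M^t)^\top,\qquad
|\Delta|_\theta^2:=\tr(\Delta W_\theta\Delta^\top)=\|\Delta H_F\|_*^2,\\
N_\theta(c):=\{K:\ |K|\le r,\ A+BK\text{ is stable},\ \|H_K\|_*\le c\beta\}.
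\end{gather*}
For all other plants, set $W_\theta=0$ and $N_\theta(c)=\emptyset$.

\begin{lemma}\label{lem:gram}
There is $\eta\in(0,1]$ with $1/\eta\le\Lambda$ such that, for every plant:
\begin{itemize}
\item[(i)] $\tr W_\theta\le\Lambda$, and every $\gamma$-admissible gain lies in $N_\theta(1)$;
\item[(ii)] if $K\in N_\theta(5)$, then $g(K;\theta)\le\gamma'$ and $\|\Delta H_K\|_*\le\Lambda|\Delta|_\theta$ for all $\Delta$;
\item[(iii)] if $c\le2$, $K\in N_\theta(c)$, $|K'|\le r$ and $|K'-K|_\theta\le2\eta$, then $K'\in N_\theta(2c)$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $dH_K/dz=-G_K^2B$, every stabilizing gain has $\|H_K\|_*\le\sqrt{d_u}\,g(K;\theta)^2$. If $K$ is $\gamma$-admissible, then optimality of $X$ and Parseval's identity give
\[
x^\top Xx\le(1+r^2)\sum_t|(A+BK)^tx|^2\le p|x|^2 .
\]
So $\theta$ is regular and $K\in N_\theta(1)$. For a regular plant, $X=I+F^\top F+M^\top XM$ yields $\|F\|\le\sqrt p$ and $\|M^t\|^2\le p(1-1/p)^t$. Hence $g(F;\theta)\le2p^{3/2}$ and $\tr W_\theta=\|H_F\|_*^2\le\Lambda$. This proves (i).

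For (ii), \eqref{eq:algebra} and \eqref{eq:res} give
\begin{equation}\label{eq:gK}
\|G_K\|_\infty\le2p^{3/2}\big(1+\tfrac32\|K-F\|\|H_K\|_*\big),\qquad
\|\Delta H_K\|_*\le\big(1+3\|K-F\|\|H_K\|_*\big)|\Delta|_\theta .
\end{equation}

For (iii), put $\Delta=K'-K$ and choose $\eta$ so that (ii) gives $\|\Delta H_K\|_*\le1/6$. Then $\|\Delta H_K\|_\infty<1$, and
\[
\det(zI-A-BK')=\det(zI-A-BK)\det\big(I-\Delta H_K(z)\big)\ne0\qquad\text{for }|z|\ge1 .
\]
Thus $K'$ is stabilizing. The identity $H_{K'}=H_K+H_{K'}\Delta H_K$ now gives $\|H_{K'}\|_*\le\|H_K\|_*+\frac12\|H_{K'}\|_*$.
\end{proof}

\textbf{Step 2: extension of the regret.}
Fix a $C^2$ piecewise polynomial $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,16]$ and $0$ on $[25,\infty)$. Let $\chi_\theta(K):=\psi(\|H_K\|_*^2/\beta^2)$ if $\theta$ is regular and $K$ is stabilizing, and $\chi_\theta(K):=0$ otherwise. With $q(K):=\frac12\mu^2|K|^2$, define
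\[
f_\theta(K):=\chi_\theta(K)\,\cR(K;\theta)+\big(1-\chi_\theta(K)\big)\,q(K),
\]
where the first term is zero whenever $\chi_\theta(K)=0$.

\begin{lemma}\label{lem:ext}
The function $f_\theta$ is $C^2$, with $f_\theta=\cR(\cdot\,;\theta)$ and $\nabla f_\theta=\nabla J(\cdot\,;\theta)$ on $N_\theta(4)$. Let $\alpha:=\mu^2/4$. There is $L\in[1,\Lambda]$ such that, for all plants and all $|K|\le r$,
\begin{gather}
0\le f_\theta\le L,\qquad |\nabla f_\theta|\le L,\qquad\|\nabla^2f_\theta\|\le L,\qquad \tr W_\theta\le L,\notag\\
\ddot f_\theta\ge3\alpha|\Delta|^2-L|\Delta|_\theta^2 .\label{eq:semi}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:gK}, the resolvent is uniformly bounded on any bounded set of stabilizing gains with $\|H_K\|_*\le5\beta$. Such gains cannot accumulate at a gain that is not stabilizing. Hence $\chi_\theta$ vanishes near every gain of the latter kind, and $f_\theta$ is $C^2$. On $N_\theta(4)$ we have $\chi_\theta=1$ and $\nabla\chi_\theta=0$. Near a gain with $|K|\le r$ outside $N_\theta(5)$ we have $f_\theta=q$, and the bounds are immediate.

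Let $K\in N_\theta(5)$ and $b=\|H_K\|_*^2$. We have $\dot H_K=H_K\Delta H_K$ and $\ddot H_K=2H_K(\Delta H_K)^2$. By \eqref{eq:algebra},
\[
|\dot b|\le6b\,\|\Delta H_K\|_*,\qquad|\ddot b|\le54b\,\|\Delta H_K\|_*^2 .
\]
Lemma~\ref{lem:gram}(ii) then gives $|\dot\chi|\le\Lambda|\Delta|_\theta$ and $|\ddot\chi|\le\Lambda|\Delta|_\theta^2$. It also allows us to apply Lemma~\ref{lem:one} with $g\le\gamma'$ and $\|\Delta H_K\|_2\le\Lambda|\Delta|_\theta$. The upper bounds follow from the product rule, and
\[
\ddot f_\theta=\chi\ddot J+(1-\chi)\ddot q+2\dot\chi(\dot J-\dot q)+\ddot\chi(\cR-q)
\ge\mu^2|\Delta|^2-\Lambda|\Delta||\Delta|_\theta-\Lambda|\Delta|_\theta^2 .
\]
Young's inequality gives \eqref{eq:semi}.
\end{proof}

Write $f$ and $W$ for the expectations of $f_\theta$ and $W_\theta$, and $\hat f$ and $\hat W$ for their sample averages. For the rest of the paper, fix
\begin{equation}\label{eq:const}
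\tau:=\min\Big\{\frac\alpha L,\frac{\eta^2}{32r^2}\Big\},\qquad
\lambda:=\frac{16L^2}{\eta^2},\qquad
s:=\Big\lceil\frac{L^2}{\tau^2}\Big\rceil+\Big\lceil\frac{8L^2}{\alpha\eta^2}\Big\rceil .
\end{equation}
Each of $1/\tau$, $\lambda$ and $s$ is at most $\Lambda$. For $U\succeq0$ with $\tr U\le L$, let $E(U)$ be the span of its eigenvectors with eigenvalues above $\tau$. Then $\dim E(U)\le L/\tau$, and $U\preceq\tau I+L\Pi$ for every projector $\Pi$ whose range contains $E(U)$. Averaging \eqref{eq:semi} shows that, for any projector $\Pi$,
\begin{equation}\label{eq:convexify}
\hat W\preceq2\tau I+L\Pi\quad\Longrightarrow\quad \hat f(K)+\tfrac\lambda2|K\Pi|^2\ \text{ is $\alpha$-strongly convex on }\cK .
\end{equation}
The same implication holds for $W$ and $f$.

\textbf{Step 3: stability on new plants.}
Here a PAC-Bayes argument is effective, because Gaussian noise of fixed size per entry is small in the seminorm $|\cdot|_\theta$, whatever the value of $d_x$.

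\begin{lemma}\label{lem:stab}
With probability at least $1-\delta$, every $K\in\bigcap_iN_{\theta_i}(2)$ satisfies $\Prob_\theta(K\notin N_\theta(4))\le\Lambda\varepsilon_n^2$. Each such gain also satisfies \eqref{eq:gen1} and
\begin{equation}\label{eq:transfer}
\big|\E_\theta[\cR(K;\theta)\mathbf 1_{\cG(K)}]-f(K)\big|\le\Lambda\varepsilon_n .
\end{equation}
\end{lemma}

\begin{proof}
For any matrix $K'$, let $\ell(K';\theta)=0$ if some $K''\in N_\theta(2)$ has $|K'-K''|_\theta\le\eta$, and let $\ell(K';\theta)=1$ otherwise. Denote its mean by $\bar\ell(K')$ and its sample average by $\hat\ell(K')$. Since $\E_\theta e^{-\ell}\le e^{-\bar\ell/2}$, we have $\E\exp(n\bar\ell/2-n\hat\ell)\le1$. Integrate over a prior $P_0$, and apply Markov's inequality and the Kullback--Leibler change of measure. With probability at least $1-\delta$, all $P$ satisfy
\begin{equation}\label{eq:pb}
\E_P\bar\ell\le2\,\E_P\hat\ell+\frac2n\Big(KL(P\|P_0)+\ln\frac1\delta\Big).
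\end{equation}

Let $Z$ be a $d_u\times d_x$ standard Gaussian matrix. The map $Z\mapsto|Z|_\theta$ is $\sqrt L$-Lipschitz, and $\E|Z|_\theta^2\le d_uL$. By Gaussian concentration, the choice
\[
\sigma=\frac{\eta}{\sqrt L\,(\sqrt{d_u}+\sqrt{2\ln n})}
\]
gives $\Prob_Z(|\sigma Z|_\theta>\eta)\le1/n$ for every $\theta$. Let $P_0$ and $P$ be the laws of $\sigma Z$ and $K+\sigma Z$. Then $KL(P\|P_0)\le r^2/(2\sigma^2)\le\Lambda\ln n$ and $\E_P\hat\ell\le1/n$.

If $K\notin N_\theta(4)$ and $|\sigma Z|_\theta\le\eta$, then $\ell(K+\sigma Z;\theta)=1$ by Lemma~\ref{lem:gram}(iii). Thus $\E_P\bar\ell\ge(1-1/n)\Prob_\theta(K\notin N_\theta(4))$, and \eqref{eq:pb} proves the first claim.

When $K\in N_\theta(4)$, we have $\theta\in\cG(K)$ and $f_\theta(K)=\cR(K;\theta)$. Both $f_\theta$ and $\cR\mathbf 1_{\cG(K)}$ always lie in $[0,\Lambda]$. The other claims follow, since $\min\{1,\Lambda\varepsilon_n^2\}\le\Lambda\varepsilon_n$.
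\end{proof}

\textbf{Step 4: cost on new plants.}
We show that every nearly stationary gain is close to a non-random set described by boundedly many parameters. The extra term $V$ below is needed in Section~\ref{sec:alg}.

\begin{lemma}\label{lem:cost}
Let $\Pi$ be a non-random projector of rank at most $sL/\tau$. With probability at least $1-\delta$, the following holds for all $K\in\cK$, all $\nu\ge0$, and all $V=V\Pi$ with $|V|\le2\lambda r$. If
\begin{equation}\label{eq:stat}
\langle\nabla\hat f(K)-V,\,K-K'\rangle\le\nu|K-K'|\qquad\text{for all }K'\in\cK,
\end{equation}
then $|f(K)-\hat f(K)|\le\Lambda(\varepsilon_n+\nu^2)$.
\end{lemma}

\begin{proof}
We use the following consequence of McDiarmid's inequality. An average of $n$ i.i.d.\ vectors of Euclidean norm at most $L$ lies within
\begin{equation}\label{eq:hilbert}
L\big(1+\sqrt{2\ln(1/\delta')}\big)/\sqrt n
\end{equation}
of its mean with probability at least $1-\delta'$, in any dimension. In particular, $|\hat W-W|\le\Lambda\varepsilon_n$ with probability at least $1-\delta/2$. We may assume that this bound is at most $\tau$, since otherwise the lemma follows from $0\le f_\theta\le L$.

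Let $\Pi'$ project onto $\operatorname{range}(\Pi)+E(W)$, and let $h(K)=\frac\lambda2|K\Pi'|^2$. By \eqref{eq:convexify}, $f+h$ is $\alpha$-strongly convex, and so is $\hat f+h$ on the above event. For $U=U\Pi'$ with $|U|\le3\lambda r$, define
\[
\pi(U):=\arg\min_{K\in\cK}\ \big\{f(K)+h(K)-\langle U,K\rangle\big\}.
\]
This map is non-random and $(1/\alpha)$-Lipschitz, and its domain is a ball of dimension $d_u\operatorname{rank}\Pi'\le\Lambda$. Its image therefore has a $(1/n)$-net of cardinality at most $n^\Lambda$.

Put $\Gamma=f-\hat f$. Both $\Gamma$ and $\nabla\Gamma$ are $2L$-Lipschitz. Applying \eqref{eq:hilbert} at every point of the net shows that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:unif}
|\Gamma|+|\nabla\Gamma|\le\Lambda\varepsilon_n\qquad\text{on the image of }\pi .
\end{equation}

Now let $K$, $V$ and $\nu$ satisfy \eqref{eq:stat}. Take $U=V+\nabla h(K)$ and $\bar K=\pi(U)$. Strong convexity of $\hat f+h$ gives
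\[
\alpha|K-\bar K|^2\le\langle\nabla\hat f(K)-V,K-\bar K\rangle
-\langle\nabla f(\bar K)+\nabla h(\bar K)-U,K-\bar K\rangle
+\langle\nabla\Gamma(\bar K),K-\bar K\rangle .
\]
The second inner product is nonnegative by optimality of $\bar K$. Hence $\alpha|K-\bar K|\le\nu+\Lambda\varepsilon_n$. By Taylor's formula and \eqref{eq:unif},
\[
|\Gamma(K)|\le\Lambda\varepsilon_n\big(1+|K-\bar K|\big)+L|K-\bar K|^2\le\Lambda(\varepsilon_n+\nu^2).
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Apply Lemma~\ref{lem:stab}, and Lemma~\ref{lem:cost} with $\Pi=0$, each with $\delta/2$. A gain that is admissible for all training plants lies in $\bigcap_iN_{\theta_i}(1)$. Thus $\hat f(K)$ is its average training regret, and $\nabla\hat f(K)=\nabla\hat C(K)$. Lemma~\ref{lem:stab} gives \eqref{eq:gen1}. Lemma~\ref{lem:cost} with $V=0$ and $\nu=\nu(K)$, together with \eqref{eq:transfer}, gives \eqref{eq:gen2}.
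\end{proof}

Theorem~\ref{thm:gen} does not depend on how the gain was found. It applies, for example, to an admissible iterate of policy gradient near a poor local minimum. Since it holds for all such gains at once, it can also be averaged over any posterior supported on them.

\section{Learning Controllers by Constructing a Finite Controller Space}
\label{sec:alg}

We now turn to Objective~2. By \eqref{eq:convexify}, the problem becomes convex once we guess the action of the gain on a small subspace. This subspace must capture the negative curvature, and it must also keep every individual training plant stable. We show that boundedly many training plants determine a subspace with both properties.

\subsection{Known training plants: a globally near-optimal algorithm}
For $\cI\subseteq\{1,\dots,n\}$, let $\Pi_\cI$ project onto $\sum_{i\in\cI}E(W_{\theta_i})$. The procedure is given in Algorithm~\ref{alg}.

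\begin{algorithm}
\caption{Controller learning with a data-dependent finite controller space}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} plants $\theta_1,\dots,\theta_n$; the set $\cK$; $r,\mu,\gamma$; accuracy $\varepsilon\in(0,1]$
\State Compute each $W_{\theta_i}$ and the constants \eqref{eq:const}. Set $\zeta=\alpha\eta\varepsilon/(2\lambda L)$ and $\hat\cK=\emptyset$.
\State \textbf{Learning stage:}
\For{each $\cI$ with at most $s$ elements such that $\hat W\preceq2\tau I+L\Pi_\cI$}
\For{each $Y$ in a grid that is a $\zeta$-net of $\{Y=Y\Pi_\cI:\ |Y|\le r\}$}
\State Find $K\in\cK$ within distance $\zeta$ of
\[
K_{\cI,Y}:=\arg\min_{K'\in\cK}\ \Big\{\hat f(K')+\frac\lambda2|K'\Pi_\cI-Y|^2\Big\}.
\]
\State Add $K$ to $\hat\cK$ if $K\in N_{\theta_i}(2)$ for all $i$.
\EndFor
\EndFor
\State \textbf{Outputs:} the finite space $\hat\cK$, and a minimizer $\hat K$ of $\hat C$ over $\hat\cK$
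\end{algorithmic}
\end{algorithm}

We measure running time in \emph{basic steps}, carried out in real arithmetic. A basic step is a projection onto $\cK$, an evaluation of $J$, $\nabla J$ or $J^\circ$ for one plant, or a standard computation with matrices of order $O(d_x+d_u)$, such as an eigenvalue decomposition or a Riccati or Lyapunov equation.

\begin{theorem}[Global optimization for arbitrary heterogeneity]\label{thm:opt}
Let $n\ge1$ plants satisfy Assumptions~\ref{ass}, and let $K^\star\in\cK$ be any gain that is $\gamma$-admissible for all of them. Then Algorithm~\ref{alg} returns $\hat K\in\cK$ with
\[
g(\hat K;\theta_i)\le\gamma'\quad\text{for all }i,\qquad \hat C(\hat K)\le\hat C(K^\star)+\varepsilon .
\]
Both the size of $\hat\cK$ and the number of basic steps are at most $(2n/\varepsilon)^\Lambda$.
\end{theorem}

\begin{proof}
We first find a set $\cI$ that passes the test in the outer loop. Draw $s_0=\lceil L^2/\tau^2\rceil$ indices independently and uniformly. The average of their Gramians has expected squared Frobenius distance at most $L^2/s_0\le\tau^2$ from $\hat W$. Some outcome is therefore within $\tau$ of $\hat W$. Its index set $\cI_0$ satisfies $\hat W\preceq2\tau I+L\Pi_{\cI_0}$, and so does every superset.

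We next enlarge this set to secure stability. For $\cI\supseteq\cI_0$, the function
\[
\varphi_\cI(K):=\hat f(K)+\tfrac\lambda2|(K-K^\star)\Pi_\cI|^2
\]
is $\alpha$-strongly convex by \eqref{eq:convexify}. Let $K_\cI$ be its minimizer on $\cK$ and $v_\cI$ its minimum. Then
\[
0\le\hat f(K_\cI)\le v_\cI\le\hat f(K^\star)\le L,\qquad |(K_\cI-K^\star)\Pi_\cI|^2\le2L/\lambda .
\]
For $j\in\cI$ we have $W_{\theta_j}\preceq\tau I+L\Pi_\cI$, and consequently
\begin{equation}\label{eq:inside}
|K_\cI-K^\star|_{\theta_j}^2\le4r^2\tau+2L^2/\lambda\le\eta^2/4 .
\end{equation}
Suppose that some plant $j$ has $|K_\cI-K^\star|_{\theta_j}>\eta$, and let $\cI'=\cI\cup\{j\}$. Applying \eqref{eq:inside} to $\cI'$ gives $|K_{\cI'}-K_\cI|_{\theta_j}\ge\eta/2$, so $|K_{\cI'}-K_\cI|^2\ge\eta^2/(4L)$. Since $\varphi_{\cI'}\ge\varphi_\cI$,
\[
v_{\cI'}\ge\varphi_\cI(K_{\cI'})\ge v_\cI+\frac{\alpha\eta^2}{8L}.
\]
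This can happen at most $8L^2/(\alpha\eta^2)$ times. We thus reach a set $\cI$ with at most $s$ elements such that $|K_\cI-K^\star|_{\theta_j}\le\eta$ for \emph{all} $j=1,\dots,n$.

For this set, the net contains a point $Y$ within $\zeta$ of $K^\star\Pi_\cI$. Strong convexity gives $|K_{\cI,Y}-K_\cI|\le\lambda\zeta/\alpha$. The computed gain $K$ is therefore within $2\lambda\zeta/\alpha=\eta\varepsilon/L$ of $K_\cI$. It follows that
\[
\hat f(K)\le\hat f(K^\star)+\varepsilon,\qquad |K-K^\star|_{\theta_j}\le2\eta\quad\text{for all }j .
\]
By Lemma~\ref{lem:gram}(i) and (iii), $K$ is added to $\hat\cK$. On $\bigcap_iN_{\theta_i}(2)$, the functions $\hat f$ and $\hat C$ differ by a constant, which proves the cost bound. The margin follows from Lemma~\ref{lem:gram}(ii).

It remains to count steps. There are at most $(n+1)^s$ index sets. Each net lies in dimension at most $d_usL/\tau$ and has at most $(2/\varepsilon)^\Lambda$ points. Each inner problem is $\alpha$-strongly convex and $(L+\lambda)$-smooth, so projected gradient descent solves it in $\Lambda\ln(2/\varepsilon)$ iterations. Finally, $\|H_K\|_*=\|G_K^2B\|_2$ is the $H_2$ norm of a system of order $2d_x$. Hence $\chi_\theta$, $\nabla\chi_\theta$ and $W_\theta$ are obtained from Lyapunov equations.
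\end{proof}

We can now state the main result.

\begin{theorem}[Dimension-free learning]\label{thm:learn}
Under Assumptions~\ref{ass}, let $K^\star\in\cK$ be any gain that is $\gamma$-admissible for almost every plant. Run Algorithm~\ref{alg} on $n$ sampled plants with $\varepsilon=1/n$. It takes at most $n^\Lambda$ basic steps, and with probability at least $1-\delta$,
\begin{equation}\label{eq:learn}
\Prob_\theta\big(\theta\notin\cG(\hat K)\big)\le\Lambda\frac{\ln(n/\delta)}n,\qquad
\E_\theta\Big[\big(J(\hat K;\theta)-J(K^\star;\theta)\big)\mathbf 1_{\cG(\hat K)}\Big]\le\Lambda\sqrt{\frac{\ln(n/\delta)}n}.
\end{equation}
If in addition $T<\infty$ and $\|A\|\le\bar a$ almost surely, then on the same event
\begin{equation}\label{eq:raw}
C(\hat K)\le C(K^\star)+\Lambda\sqrt{\frac{\ln(n/\delta)}n}+\Lambda\Big(\sum_{t<T}(\bar a+r)^t\Big)^2\,\frac{\ln(n/\delta)}n .
\end{equation}
\end{theorem}

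\begin{proof}
We may assume $n\ge2s+6$, since otherwise \eqref{eq:learn} follows from \eqref{eq:size} by enlarging $\Lambda$.

Fix $\cI$ with at most $s$ elements and condition on the plants indexed by $\cI$. The projector $\Pi_\cI$ is then fixed, and the other plants are still i.i.d. Apply Lemma~\ref{lem:cost} to those other plants, with $\Pi=\Pi_\cI$ and confidence parameter $\delta/(3(n+1)^s)$.

Removing the plants in $\cI$ changes $\hat f$ and $\nabla\hat f$ by at most $2Ls/n$. The optimality condition for $K_{\cI,Y}$ therefore gives \eqref{eq:stat} for the reduced sample, with $V=\lambda(Y-K_{\cI,Y}\Pi_\cI)$ and $\nu=2Ls/n$. A union bound over $\cI$ shows that, with probability at least $1-\delta/3$, we have $|f-\hat f|\le\Lambda\varepsilon_n$ at every $K_{\cI,Y}$ considered by the algorithm. The same holds at $\hat K$, which is within $\zeta\le1/n$ of one of these points.

By Hoeffding's inequality, $\hat f(K^\star)\le f(K^\star)+\Lambda\varepsilon_n$ with probability at least $1-\delta/3$. Combining these facts with Theorem~\ref{thm:opt} gives
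\[
f(\hat K)\le f(K^\star)+\Lambda\varepsilon_n=\E_\theta\cR(K^\star;\theta)+\Lambda\varepsilon_n .
\]
Lemma~\ref{lem:stab}, with $\delta/3$, gives the first part of \eqref{eq:learn} and lets us replace $f(\hat K)$ by $\E_\theta[\cR(\hat K;\theta)\mathbf 1_{\cG(\hat K)}]$. Since $\cR(K^\star;\theta)\le\Lambda$, restricting its expectation to $\cG(\hat K)$ changes it by at most $\Lambda\varepsilon_n$. The terms $J^\circ$ cancel, which proves the second part.

For \eqref{eq:raw}, note that \eqref{eq:regret} did not use stability, and that $\|\mathbf G\|\le\sum_{t<T}(\bar a+r)^t$ for every gain in $\cK$. This bounds $J(\hat K;\theta)-J(K^\star;\theta)\le\cR(\hat K;\theta)$ outside $\cG(\hat K)$.
\end{proof}

Thus $n=\Lambda\varepsilon^{-2}\ln(2/(\varepsilon\delta))$ plants give excess cost $\varepsilon$ and failure probability $\varepsilon^2$ in \eqref{eq:learn}. The error is additive, even though the cost itself may be of order $d_x$. Inequality \eqref{eq:raw} covers the full expected quadratic cost, including destabilized plants. Exponential growth in $T$ appears there only in the term of order $\ln n/n$.

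The case $n=1$ of Theorem~\ref{thm:opt} includes static output feedback. Stabilization in that setting is strongly NP-hard even with one input, and is decidable in polynomial time when the effective number of gain entries is fixed \citep{liu}. Theorem~\ref{thm:opt} gives an approximation scheme for any number of outputs and states, provided that $d_u$, $r$, $\gamma$ and $\mu$ are fixed.

\subsection{Unknown training plants: learning from trajectories}

\begin{corollary}\label{cor:traj}
In the setting of Theorem~\ref{thm:learn}, suppose that the training plants are accessible only through trajectories of \eqref{eq:sys}, and that the noise coordinates have fourth moments at most $\kappa$. Then \eqref{eq:learn} can be achieved with the same $n$ and with probability at least $1-2\delta$, after replacing $\gamma'$ by another constant bounded by $\Lambda$. The number of trajectories per plant is polynomial in $d_x$, $n$, $\kappa$, $1/\delta$ and $\Lambda$.
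\end{corollary}

\begin{proof}
Let $\xi=\delta/(\Lambda d_xn)$, with $\Lambda$ sufficiently large. On each plant, run independent two-step experiments with $u(0)=0$ and a random sign vector $u(1)$. Regress $x(2)$ on $(x(1),u(1))$, whose covariance is $\operatorname{diag}(\Sigma,I)\succeq\mu I$, and estimate $\Sigma$ from $x(1)$. Move each estimate to a nearest matrix in spectral norm that satisfies Assumptions~\ref{ass}, which at most doubles its error. By Chebyshev's inequality, polynomially many experiments make all three errors at most $\xi$, except with probability $\xi$.

Let $\tilde\theta$ be the estimate when it is this accurate, and let $\tilde\theta=\theta$ otherwise. The $\tilde\theta_i$ are i.i.d., and they coincide with the actual estimates with probability at least $1-\delta$.

For $K\in\cK$, the closed-loop matrices of $\theta$ and $\tilde\theta$ differ by at most $\rho\xi$. If one of them has $g\le1/(2\rho\xi)$, a Neumann series shows that the other is stable with resolvent norm at most $2g$. When both norms are at most $\Lambda$, the formula $TJ=\tr(\mathbf G^\top\mathbf C^\top\mathbf{CG}\Sigma)$ gives
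\[
|J(K;\theta)-J(K;\tilde\theta)|\le\Lambda d_x\xi\le\Lambda/n,
\]
also in the limit $T=\infty$. In particular, $K^\star$ is $2\gamma$-admissible for $\tilde\theta$.

Apply Theorem~\ref{thm:learn} to the law of $\tilde\theta$ with $2\gamma$ in place of $\gamma$, and call the resulting margin constant $\tilde\gamma$. On the event $g(\hat K;\tilde\theta)\le\tilde\gamma$, we have $g(\hat K;\theta)\le2\tilde\gamma$, and the costs transfer with error $\Lambda/n$. The rest of the event $g(\hat K;\theta)\le2\tilde\gamma$ has probability at most $\Lambda\varepsilon_n^2$, and the regret there is at most $\Lambda$. This proves \eqref{eq:learn} with $2\tilde\gamma$ in place of $\gamma'$.
\end{proof}

The state dimension thus affects how long each plant is tested, but not how many plants are needed.

\section{Examples and Lower Bounds}
\label{sec:examples}
All examples have $d_u=1$ and $\Sigma=I$. Unless stated otherwise, $R=1$ and $\cK=\{K:|K|\le r\}$.

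\textbf{Example 1} (A fixed prior forces $KL$ of order $d_x$).
Let $T=2$, $Q=I$, $r=1/2$, $B=e_1$ and $A=e_1a^\top$, where $a_1=0$ and the other entries of $a$ are $\pm(d_x-1)^{-1/2}$. The population consists of this one plant. The closed-loop matrix $M$ satisfies $M^2=k_1M$, where $k_1=Ke_1$. Hence $G_K=z^{-1}(I+M/(z-k_1))$, and every gain is $4$-admissible. A direct calculation gives $\cR(K;\theta)=|K+a^\top/2|^2$. The zero gain has regret $1/4$ and the best gain has regret $0$.

Suppose that a posterior $P$ has mean regret at most $1/8$. By Markov's inequality, it puts mass at least $1/3$ on $S_a=\{K:\cR\le3/16\}$. On this set, $K\ne0$ and $-Ka\ge|K|^2+1/16\ge|K|/2$. For random signs, Hoeffding's inequality shows that any fixed $K$ lies in $S_a$ with probability at most $e^{-(d_x-1)/8}$. So for every prior there is an $a$ with $P_0(S_a)\le e^{-(d_x-1)/8}$, and data processing gives
\[
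KL(P\|P_0)\ge\frac{d_x-1}{24}-\ln2 .
\]
After optimizing its free parameter, the complexity term of \citet{luoa} is at least $B_{\rm cost}\sqrt{KL(P\|P_0)/(2n)}$, where $B_{\rm cost}$ is their cost constant. For a useful posterior, it is small relative to $B_{\rm cost}$ only if $n$ is at least of order $d_x$. A related obstruction in convex optimization is due to \citet{livni}.

\textbf{Example 2} (The gradient term is needed).
This adapts a construction of \citet{shalev}. Let $T=3$, $Q=0$, $r=1$, $B=e_1$ and $A=\operatorname{diag}(0,a_2,\dots,a_{d_x})$, where the $a_j$ are independent and uniform on $\{0,1/2\}$. For $j\ge2$, the gain $e_j^\top$ is always $4$-admissible and has regret $(2+a_j^2)/3$. Suppose that $d_x>2^n$. With probability at least $1-1/e$, some $j$ has $a_j=0$ in every training plant. The expected regret of that gain exceeds its training regret by $1/24$. Hence \eqref{eq:gen2} is false without the term $\nu(K)^2$.

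\textbf{Example 3} (The rate is optimal up to the logarithm).
Let $d_x=2$, $T=3$, $Q=e_1e_1^\top$ and $R=\mu$. Consider two plants $\theta_\pm$ with
\[
A=\begin{bmatrix}0&10\\0&0.9\end{bmatrix},\qquad B=\pm e_1 .
\]
For $K=[k_1\ k_2]$, we have $J(K;\theta_-)=J(-K;\theta_+)$ and
\[
3J(K;\theta_+)=3+2k_1^2+k_1^4+(10+k_2)^2\big(2+(0.9+k_1)^2\big)+\mu\big(2|K|^2+|K(A+e_1K)|^2\big).
\]
Write $J(\cdot\,;\theta_\pm)=J_{\rm e}\pm J_{\rm o}$, with $J_{\rm e}$ even and $J_{\rm o}$ odd. The linear part of $3J_{\rm o}$ has coefficient vector $c=(180,\,56.2)$. The quadratic part of $3J_{\rm e}$ has matrix
\[
\begin{bmatrix}102&18\\18&2.81\end{bmatrix}+O(\mu).
\]
For small fixed $\mu$, this matrix has negative determinant and $c$ is not an eigenvector. Its unit eigenvector $v$ with negative eigenvalue is therefore not orthogonal to $c$. As $r\to0$, the minimizers of $J_{\rm e}$ on $\cK$, divided by $r$, approach $\pm v$. We can thus fix $r$ and $\gamma$ so that all gains are admissible for both plants and a minimizer $K_0$ of $J_{\rm e}$ has $c_0:=|J_{\rm o}(K_0)|>0$.

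Let $\mathcal D_\pm$ put mass $\frac12\pm\xi$ on $\theta_+$ and the rest on $\theta_-$, with $\xi=1/(8\sqrt n)$. Their expected costs are $J_{\rm e}\pm2\xi J_{\rm o}$. Comparison with $\pm K_0$ shows that the two excess costs of any gain sum to at least $4\xi c_0$. Moreover, $KL(\mathcal D_+^n\|\mathcal D_-^n)\le16n\xi^2=1/4$, so the total variation distance is below $1/2$ by Pinsker's inequality. Every learner therefore has expected excess cost at least $c_0/(8\sqrt n)$ on one of the two populations. This example also shows that the subspace in Theorem~\ref{thm:curv} cannot be omitted.

\textbf{Example 4} (The sample size must depend on the margin).
Let $r=1$, and let $\omega\in\{\pm1\}^{d_x}$ be unknown. Draw $b$ uniformly from the vectors $\omega_je_j$, and set $A=bb^\top$ and $B=b$. The only closed-loop eigenvalue that can be nonzero is $1+Kb$. The gain $-\omega^\top/\sqrt{d_x}$ is admissible with $\gamma=1+2\sqrt{d_x}$. If $\omega$ is uniformly random and $n\le d_x/2$, at least half of its signs are unseen. Each unseen plant then fails to be stabilized with probability at least $1/2$. Every learner fails on at least a quarter of the population on average, so a number of plants of order $\gamma^2$ is necessary.

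\textbf{Example 5} (The running time cannot be polynomial in all parameters).
We give a short reduction in the spirit of known hardness proofs for stabilization \citep{blondel,lofberg,ahmadi}. Take a 3-SAT formula with $m$ variables, and let $d_x=3m$. Plant $j$ has the $3\times3$ upper shift as the $j$th diagonal block of $A$, zeros elsewhere, and $B=e_{3j}$. Let $\cK$ consist of the gains whose $j$th block is $-(t_j,\,10/9,\,2t_j)$ with $|t_j|\le1/2$. For each clause, also require $\sum\pm t_j\ge-1/2$, where the sum is over its three literals with their signs.

Plant $j$ is stable exactly when $z^3+2t_jz^2+\frac{10}9z+t_j$ is Schur. By the Jury test, this holds exactly when $|t_j|>1/3$. The signs of any simultaneously stabilizing gain therefore satisfy the formula. Conversely, a satisfying assignment gives such a gain with $t_j=\pm1/2$ and $r,\gamma=O(\sqrt m)$. Unless $\mathrm P=\mathrm{NP}$, the guarantee of Theorem~\ref{thm:opt} cannot be achieved in time polynomial in $n$, $d_x$, $r$ and $\gamma$ jointly.

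\section{Conclusion and Future Work}
\label{sec:conclusion}
We have shown that the number of plants needed to learn a common feedback gain is controlled by the number of inputs, the gain size, the stability margin and the conditioning, independently of the state dimension and the horizon. The same curvature inequality yields a certificate for stationary points and an automatic construction of a finite controller space that contains a near-optimal gain. The sharp dependence on $d_u$ and $\gamma$ remains open. It would also be valuable to reduce the loss of margin from $1/\gamma$ to $1/\gamma'$, and to replace the enumeration in Algorithm~\ref{alg} by a practical search over the leading directions of the Gramian.

\begin{thebibliography}{99}
\bibitem[Ahmadi et~al.(2026)]{ahmadi} A.A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.
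\bibitem[Alamo et~al.(2009)]{alamo} T. Alamo, R. Tempo, and E.F. Camacho. Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. \emph{IEEE Trans. Automatic Control}, 54(11), 2009.
\bibitem[B\u{a}doiu and Clarkson(2003)]{badoiu} M. B\u{a}doiu and K.L. Clarkson. Smaller core-sets for balls. \emph{SODA}, 2003.
\bibitem[Blondel and Tsitsiklis(1997)]{blondel} V. Blondel and J.N. Tsitsiklis. NP-hardness of some linear control design problems. \emph{SIAM J. Control and Optimization}, 35(6), 1997.
\bibitem[Boroujeni et~al.(2024)]{boroujeni} M.G. Boroujeni, C.L. Galimberti, A. Krause, and G. Ferrari-Trecate. A PAC-Bayesian framework for optimal control with stability guarantees. \emph{IEEE CDC}, 2024.
\bibitem[Calafiore and Campi(2006)]{calafiore} G.C. Calafiore and M.C. Campi. The scenario approach to robust control design. \emph{IEEE Trans. Automatic Control}, 51(5), 2006.
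\bibitem[Fujinami et~al.(2025)]{fujinami} T. Fujinami, B.D. Lee, N. Matni, and G.J. Pappas. Policy gradient for LQR with domain randomization. arXiv:2503.24371, 2025.
\bibitem[Herceg(2026)]{herceg} D. Herceg. PAC-Bayesian certificates for quadratic closed-loop control. arXiv:2606.28281, 2026.
\bibitem[Langford and Shawe-Taylor(2002)]{langford} J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. \emph{NIPS}, 2002.
\bibitem[Liu(2026)]{liu} Z. Liu. Computational complexity of static output feedback stabilization. arXiv:2610.00390, 2026.
\bibitem[Livni(2023)]{livni} R. Livni. Information theoretic lower bounds for information theoretic upper bounds. \emph{NeurIPS}, 2023.
\bibitem[L\"ofberg(2026)]{lofberg} J. L\"ofberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886, 2026.
\bibitem[Luo et~al.(2026a)]{luoa} Y. Luo, Y. Pu, J.H. Manton, and J. Zhu. A PAC-Bayes approach for controlling unknown linear discrete-time systems. arXiv:2605.10493, 2026.
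\bibitem[Luo et~al.(2026b)]{luob} Y. Luo, Y. Pu, J.H. Manton, and J. Zhu. Learning controllers for unknown linear systems: A PAC-Bayes framework. arXiv:2612.18214, 2026.
\bibitem[Majumdar and Goldstein(2018)]{majumdar} A. Majumdar and M. Goldstein. PAC-Bayes control: Synthesizing controllers that provably generalize to novel environments. \emph{CoRL}, 2018.
\bibitem[Melnikov and Milz(2024)]{melnikov} O. Melnikov and J. Milz. Convergence rates for ensemble-based solutions to optimal control of uncertain dynamical systems. arXiv:2407.18182, 2024.
\bibitem[Milz and Ulbrich(2022)]{milz} J. Milz and M. Ulbrich. Sample size estimates for risk-neutral semilinear PDE-constrained optimization. arXiv:2207.14755, 2022.
\bibitem[Nguyen-Le and Matni(2026)]{nguyenle} A. Nguyen-Le and N. Matni. On globally optimal stochastic policy gradient methods for domain randomized LQR synthesis. arXiv:2603.14197, 2026.
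\bibitem[Shalev-Shwartz et~al.(2009)]{shalev} S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. \emph{COLT}, 2009.
\bibitem[Vavasis(1992)]{vavasis} S.A. Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Mathematical Programming}, 57, 1992.
\bibitem[Vidyasagar(2001)]{vidyasagar} M. Vidyasagar. Randomized algorithms for robust controller synthesis using statistical learning theory. \emph{Automatica}, 37(10), 2001.
\end{thebibliography}

\end{document}
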